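# A Short Proof of the Complexity of Accelerated Proximal Gradient Homotopy for Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Xiao (2014) combined an adaptive accelerated proximal gradient (APG) method with homotopy continuation for ℓ₁-regularized least squares. Their main theorem gives a global linear rate governed by the square root of a restricted condition number. We give a short, self-contained proof of it, for the same algorithm and under a weaker assumption on the data. The key observation is that the energy dissipated by the method bounds its gradient mapping, and the gradient mapping bounds the number of nonzeros of the next iterate. This replaces the sublevel-set and threshold-splitting arguments of earlier proofs. We also show by example that one constant inside a logarithm in the original statement must be corrected, and we prove the theorem with that correction.

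## 1. Introduction

The subject of this paper is the *ℓ₁-regularized least-squares* (ℓ₁-LS) problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \phi_\lambda(x)=f(x)+\lambda\|x\|_1,\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $\|\cdot\|$ is the Euclidean norm. When $m<n$, the function $f$ is flat in some directions, but it may still be curved in all sparse ones. This curvature is measured by the *restricted eigenvalues* $\rho_-(A,s)$ and $\rho_+(A,s)$, the minimum and maximum of $\|Ax\|^2$ over unit vectors with at most $s$ nonzero entries. Their ratio is denoted by $\kappa_s$.

A homotopy method solves (1) approximately for a decreasing sequence of values of $\lambda$, starting each stage from the output of the previous one. Xiao & Zhang (2013) proved that with proximal gradient steps all iterates stay sparse, and that $\widetilde O(\kappa_s\log(1/\epsilon))$ steps suffice for a suitable $s$. Lin & Xiao (2014, Theorem 4) used accelerated steps with restart to obtain $\widetilde O(\sqrt{\kappa_{s'}}\log(1/\epsilon))$, with $s'$ somewhat larger than $s$.

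Both papers establish sparsity through a chain of three lemmas. First, a warm start lies in a certain sublevel set. Second, the sparse points of this set are close to the true signal in the ℓ₁ norm and in prediction error. Third, soft thresholding then yields a sparse point, as one sees by splitting the threshold into three parts. Eghbali & Fazel (2015) extend this chain to decomposable norms for the unaccelerated method, with a variant of the last link. The accelerated analysis adds estimate sequences and several facts about gradient mappings from Nesterov (2004; 2013). In all it uses seventeen lemmas, eleven of which are quoted or stated without proof. We know of no simpler proof in the literature.

Our proof uses five short lemmas and quotes none. Suppose a step from $y$ produces $x^+$, with gradient mapping $g=L(y-x^+)$. Then

$$|g_j-\nabla_j f(y)|=\lambda\qquad\text{whenever } x^+_j\ne0. \tag{2}$$

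So $x^+$ can have many nonzeros only if $g$ is large or $y$ has a large prediction error. For a step accepted by the line search, a single nonincreasing energy rules out both possibilities. No ℓ₁ estimate on the inner iterates is needed, and no bound on the momentum coefficient. The case $g=0$ of the same count gives a sparse minimizer. The decrease of the energy, the accelerated rate and the validity of the restart test all come from one three-point inequality.

Several ingredients are known.

- Counting nonzeros through the optimality conditions is standard for exact Lasso solutions (Zhang & Huang, 2008; Bickel et al., 2009; see also Foucart et al., 2023).
- The three-point inequality and the Lyapunov argument of Lemma 2 are standard for accelerated methods (Tseng, 2008; Chambolle & Pock, 2016).
- The decrease of the energy is essentially Lemma 7 of Lin & Xiao (2014). Their sparsity proof retains only its consequence for objective values, whereas ours rests on the kinetic term.
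- Our treatment of warm starts follows Xiao & Zhang (2013).
- Restricting a step to a small index set is familiar from iterative hard thresholding (Blumensath & Davies, 2009).

Our main result, Theorem 3, contains all three parts of the theorem of Lin and Xiao, with one necessary correction. Their step count bounds a local Lipschitz estimate $S$ by $\rho_+(A,s')$ inside a logarithm. We obtain their count whenever this bound on $S$ holds. It does not always hold, and Section 5 shows that the printed count can then be false. In general the correction adds at most $\ln n$ to one logarithmic factor. All references to their paper are to the conference version.

## 2. The APG step

In this section and the next, $\phi=f+\Psi$, where $f$ is any differentiable convex function on $\mathbb R^n$, $\Psi$ is closed, proper and convex, and $\phi^\star=\inf\phi$ is finite. Let

$$\psi_L(y;w)=f(y)+\langle\nabla f(y),w-y\rangle+\tfrac L2\|w-y\|^2+\Psi(w),\qquad T_L(y)=\arg\min_w\psi_L(y;w).$$

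A *state* is a pair $(x,v)$ with $x\in\operatorname{dom}\Psi$. Given $0<\mu\le L$, a *trial* from this state computes

$$\alpha=\sqrt{\frac\mu L},\quad y=\frac{x+\alpha v}{1+\alpha},\quad x^+=T_L(y),\quad v^+=x+\frac{x^+-x}{\alpha},\quad g=L(y-x^+). \tag{3}$$

The trial *passes* if $\phi(x^+)\le\psi_L(y;x^+)$. A *step* performs trials, multiplying $L$ by $\gamma_{\rm inc}>1$ after each failure, and moves to the state $(x^+,v^+)$ of the first one that passes. We write $M$ for the accepted value of $L$. Eliminating $v$ gives the form used by Lin and Xiao:

$$y^{(k)}=x^{(k)}+\beta_k\big(x^{(k)}-x^{(k-1)}\big),\qquad \beta_k=\frac{\alpha_k(1-\alpha_{k-1})}{\alpha_{k-1}(1+\alpha_k)}.$$

The optimality condition for $x^+$ reads

$$g-\nabla f(y)\in\partial\Psi(x^+), \tag{4}$$

which gives (2) for the ℓ₁-LS problem. The function $\psi_L(y;\cdot)$ is $L$-strongly convex and minimized at $x^+$. Hence a passing trial satisfies the *three-point inequality*

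$$\phi(x^+)+\tfrac L2\|w-x^+\|^2\ \le\ \psi_L(y;w)\ \le\ \phi(w)+\tfrac{L-\nu}2\|w-y\|^2 \tag{5}$$

whenever $f$ is $\nu$-strongly convex on the segment from $y$ to $w$. The value $\nu=0$ is always allowed.

The first lemma needs no strong convexity. It concerns the *energy*

$$H(x,v)=\phi(x)-\phi^\star+\tfrac\mu2\|v-x\|^2 .$$

**Lemma 1.** *A passing trial satisfies $H(x^+,v^+)\le H(x,v)$ and $\sqrt L\,\|x^+-y\|\le2\sqrt{2H(x,v)}$.*

For the second lemma, fix a minimizer $x^\star$ and put $E(x,v)=\phi(x)-\phi^\star+\frac\mu2\|v-x^\star\|^2$.

**Lemma 2.** *If $f$ is $\mu$-strongly convex on the affine hull of $x,v,x^\star$, then a passing trial satisfies $E(x^+,v^+)\le(1-\alpha)E(x,v)$.*

The proofs of all lemmas and theorems are in the appendix.

## 3. The adaptive APG method with restart

The adaptive method of Lin and Xiao, which builds on a scheme of Nesterov (2013), lowers $\mu$ when progress is too slow. It stops according to the residue $\omega(x)=\min\{\|p\|_\infty:p\in\partial\phi(x)\}$. Each step also records the number

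$$S=\frac{\|\nabla f(x^+)-\nabla f(y)\|}{\|x^+-y\|}, \tag{6}$$

with $S=0$ if $x^+=y$. This number is used only in test B below, and our analysis applies equally to any other choice of $S\ge0$.

**Algorithm 1** (AdapAPG; Lin & Xiao, 2014). The inputs are $x^{\rm ini}$, $\hat\epsilon>0$ and $0<\mu_0\le L_{\min}\le L_{\rm ini}$. The parameters are $\theta\in(0,1)$ and $\gamma_{\rm sc}>1$.

1. Set $\mu=\mu_0$ and take one step from $(x^{\rm ini},x^{\rm ini})$. Make it the *reference step*, and call its gradient mapping $g^{\rm ini}$.
2. Perform a *run* as follows. Let $x^{(0)},g^{(-1)},M_{-1},S_{-1}$ be the values of $x^+,g,M,S$ at the reference step. Starting from $(x^{(0)},x^{(0)})$, take steps $k=0,1,\dots$, producing $x^{(k+1)},g^{(k)},M_k,\alpha_k$. With $\tau_k=\prod_{i<k}(1-\alpha_i)$, apply these tests after step $k$.
   - **A:** If $\|g^{(k)}\|\le\theta\|g^{(-1)}\|$, make this step the reference step and end the run.
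   - **B:** Otherwise, if $2\sqrt{2\tau_k}\,\frac{M_k}{\mu}\big(1+\frac{S_{-1}}{M_{-1}}\big)\le\theta$, divide $\mu$ by $\gamma_{\rm sc}$ and end the run.
3. Perform further runs in the same way. As soon as a step of a run gives $\omega(x^{(k+1)})\le\hat\epsilon$, return $x^{(k+1)}$, $M_k$ and $\mu$.

The first line search starts at $L_{\rm ini}$. Within a run, the next one starts at $\max\{L_{\min},M_k/\gamma_{\rm dec}\}$, where $\gamma_{\rm dec}\ge1$. We use only that every starting value lies between $L_{\min}$ and the largest of $L_{\rm ini}$ and the values accepted so far.

We say that a call of Algorithm 1 is *regular*, with constants $0<\rho_-\le\rho_+$, if two conditions hold.

- **(R1)** There is a minimizer $x^\star$ such that, for every state $(x,v)$ entering or leaving a step, $f$ is $\rho_-$-strongly convex on the affine hull of $x,v,x^\star$.
- **(R2)** Every step has $M\le\gamma_{\rm inc}\rho_+$ and $\|\nabla f(x^+)-\nabla f(y)\|_\infty\le\rho_+\|x^+-y\|$.

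Let $\sigma\ge\rho_+$ be an upper bound on the values of $S$, and define

$$\kappa=\frac{\rho_+}{\rho_-},\quad Q=\kappa\gamma_{\rm inc}\gamma_{\rm sc},\quad P=1+\frac{\rho_+}{L_{\min}},\quad T=\sqrt Q\,\ln\!\left(8\Big(\frac Q\theta\Big)^2\Big(1+\frac{\sigma}{L_{\min}}\Big)^2\right). \tag{7}$$

**Theorem 1.** *In a regular call with $\mu_0>\rho_-/\gamma_{\rm sc}$, the estimate $\mu$ stays above $\rho_-/\gamma_{\rm sc}$. The call has at most $N_A+N_B$ runs, each of at most $T$ steps, where*

$$N_A=\max\left\{1,\left\lceil\log_{1/\theta}\frac{P\|g^{\rm ini}\|}{\hat\epsilon}\right\rceil\right\},\qquad N_B=\left\lceil\log_{\gamma_{\rm sc}}\frac{\mu_0}{\rho_-}\right\rceil .$$

Suppose $f$ is $\mu_f$-strongly convex with $L_f$-Lipschitz gradient, and $L_{\rm ini}\le\gamma_{\rm inc}L_f$. Then every call is regular with $\rho_-=\mu_f$ and $\rho_+=\sigma=L_f$, so Theorem 1 also gives the complexity bound in Theorem 2 of Lin & Xiao (2014).

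## 4. Homotopy continuation for the ℓ₁-LS problem

We return to (1), and write $\omega_\lambda$ and $\phi_\lambda^\star$ for the residue and the optimal value. Let $\lambda_0=\|A^Tb\|_\infty$. We take the target $\lambda_{\rm tgt}$ in $(0,\lambda_0]$, since for larger values the solution is zero.

**Algorithm 2** (APG homotopy; Lin & Xiao, 2014). Given $\eta,\delta\in(0,1)$, put $\lambda_K=\eta^K\lambda_0$, $N=\lfloor\log_{1/\eta}(\lambda_0/\lambda_{\rm tgt})\rfloor$ and $\hat x^{(0)}=0$.

1. For $K=1,\dots,N$, apply Algorithm 1 to $\phi_{\lambda_K}$ from $\hat x^{(K-1)}$ with tolerance $\delta\lambda_K$, obtaining $\hat x^{(K)}$.
2. Apply it to $\phi_{\lambda_{\rm tgt}}$ from $\hat x^{(N)}$ with tolerance $\epsilon$, obtaining $\hat x^{(\rm tgt)}$.

The first call uses $(L_{\rm ini},\mu_0)=(L_0,\hat\mu_0)$. Each later call uses the pair $(M,\mu)$ returned by its predecessor.

**Assumption 1.** *We have $b=A\bar x+z$ with $8\|A^Tz\|_\infty\le\lambda_{\rm tgt}$. Let $\bar S=\operatorname{supp}(\bar x)$ and $\bar s=|\bar S|$. There is an integer $\tilde s$ such that, with*

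$$s'=\bar s+3\tilde s,\quad \rho_\pm=\rho_\pm(A,s'),\quad \rho=\rho_-(A,\bar s+\tilde s),\quad \tilde\rho=\rho_+(A,\tilde s),\quad \bar L=\gamma_{\rm inc}\rho_+,$$

*we have $\rho_->0$ and*

$$\tilde s>24\,(\bar L+3\tilde\rho)\,\bar s/\rho. \tag{8}$$

Assumption 1 of Lin and Xiao implies this one. It involves a further parameter $\gamma>1$, and has an extra factor $1+\gamma$ on the right of (8). Note that $\rho\ge\rho_-$, and that $\lambda_{\rm tgt}\le\lambda_0$ forces $\bar s\ge1$.

For the initial estimates we require

$$\rho_-/\gamma_{\rm sc}<\hat\mu_0\le L_{\min}\le L_0\le\bar L. \tag{9}$$

The original proof relies on these conditions too. The outer two enter through the hypotheses of its Theorem 2 and Lemma 14. (If $\hat\mu_0\le\rho_-/\gamma_{\rm sc}$, then $\mu$ is never reduced, and our proof gives Theorem 3 below with $Q=\bar L/\hat\mu_0$ and $D=1$.)

From now on Assumption 1 is in force. We call $x$ *sparse* if $\|x_{\bar S^c}\|_0\le\tilde s$. For $\lambda\ge\lambda_{\rm tgt}$, errors are measured in units of

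$$r=\lambda\sqrt{\bar s/\rho}.$$

The next lemma is the usual basic inequality for the Lasso (compare Xiao & Zhang, 2013, Lemma 4). We apply it only to minimizers and to the endpoints of stages.

**Lemma 3.** *Let $x$ be sparse, and let some $p\in\partial\phi_\lambda(x)$ satisfy $|p_j|\le3\lambda/8$ for all $j\in\bar S\cup\operatorname{supp}(x)$. Then $\|A(x-\bar x)\|\le\frac32r$ and $\|x-\bar x\|_1\le2\lambda\bar s/\rho$.*

All our sparsity bounds come from the following count.

**Lemma 4.** *If $\|g\|\le\frac83r\sqrt{\bar L}$ and $\|A(y-\bar x)\|\le\frac{11}2r$, then fewer than $\tilde s$ indices $j$ satisfy $|g_j-\nabla_jf(y)|\ge\lambda$.*

Its first application is to the minimizer.

**Lemma 5.** *The function $\phi_\lambda$ has a sparse minimizer $x^\star$, and $\|A(x^\star-\bar x)\|\le\frac32r$. If $x$ is sparse and $\omega_\lambda(x)\le\lambda/5$, then*

$$\phi_{\lambda'}(x)-\phi^\star_{\lambda'}\le\frac{2(\lambda+\lambda')\bar s}{\rho}\,\omega_{\lambda'}(x)\qquad\text{for all }\lambda'\in[\lambda_{\rm tgt},\lambda]. \tag{10}$$

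*In particular, $\phi_\lambda(x)-\phi_\lambda^\star\le\frac45r^2$.*

Its second application is to the iterates.

**Theorem 2.** *Apply Algorithm 1 to $\phi_\lambda$, where $\lambda\ge\lambda_{\rm tgt}$, with $L_{\rm ini}\le\bar L$ and a sparse $x^{\rm ini}$ satisfying $\omega_\lambda(x^{\rm ini})\le\lambda/5$. Then every step produces a point with*

$$\|x^+\|_0<\tilde s\qquad\text{and}\qquad \phi_\lambda(x^+)-\phi_\lambda^\star\le\tfrac45r^2 .$$

*The call is regular with constants $\rho_-$ and $\rho_+$, and the quotient (6) is at most $\|A\|_2\sqrt{\rho_+}$.*

The corresponding Lemma 14 of Lin and Xiao requires $\beta_k\le1$, which can fail when the line search lowers $L$. The coefficient $\beta_k$ plays no role in our proof.

We can now state the main theorem. With $\kappa$, $P$ and $T$ as in (7), let

$$C=P\sqrt{8\gamma_{\rm inc}\kappa\bar s},\qquad D=\left\lceil\log_{\gamma_{\rm sc}}(\hat\mu_0/\rho_-)\right\rceil+1 .$$

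**Theorem 3.** *Suppose Assumption 1 and (9) hold, and $\frac{1+\delta}{1+\delta'}\le\eta<1$ for some $\delta'\in(0,0.2]$. Then Algorithm 2 has the following properties.*

1. *Every call of Algorithm 1 starts from a sparse point with $\omega_\lambda(x^{\rm ini})\le\delta'\lambda$, where $\lambda$ is the parameter of that call. Each of the first $N$ calls takes at most $\big(\log_{1/\theta}(C/\delta)+D\big)T$ steps.*

2. *For $0\le K\le N$,*
$$\phi_{\lambda_{\rm tgt}}(\hat x^{(K)})-\phi^\star_{\lambda_{\rm tgt}}\le\eta^{2(K+1)}\frac{3\lambda_0^2\bar s}{\rho},\qquad \|\hat x^{(K)}-\bar x\|\le\eta^{K+1}\frac{2\lambda_0\sqrt{\bar s}}{\rho}.$$

3. *The total number of steps is at most*
$$\Big(N\log_{1/\theta}\frac C\delta+\log_{1/\theta}\max\Big\{2,\frac{C\lambda_{\rm tgt}}\epsilon\Big\}+(N+1)D\Big)\,T=\widetilde O\big(\sqrt{\kappa_{s'}}\,\ln(1/\epsilon)\big),$$
*and the output satisfies $\phi_{\lambda_{\rm tgt}}(\hat x^{(\rm tgt)})-\phi^\star_{\lambda_{\rm tgt}}\le4\lambda_{\rm tgt}\bar s\,\epsilon/\rho$.*

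Here $\widetilde O$ treats $\eta,\delta,\theta,\gamma_{\rm inc},\gamma_{\rm sc}$ as constants and hides logarithmic factors independent of $\epsilon$. A step has at most $1+\log_{\gamma_{\rm inc}}(\bar L/L_{\min})$ trials, so the same order bounds the number of trials.

Theorem 3 differs from Theorem 4 of Lin & Xiao (2014) in two ways.

- Their constants are larger. Their $C$ has an extra factor $\sqrt{1+\gamma}$, and their objective bounds have $4.5(1+\gamma)$ and $4(1+\gamma)$ where we have $3$ and $4$.
- They state $T$ with $\sigma=\rho_+$. Theorem 3 gives this value whenever $S\le\rho_+$. That holds, for instance, if the numerator of (6) is restricted to the support of $x^+-y$, which has at most $s'$ elements. For (6) as written, Theorem 2 allows $\sigma=\|A\|_2\sqrt{\rho_+}\le\sqrt n\,\rho_+$, which increases the logarithm in $T$ by at most $\ln n$.

## 5. An example

This section is not used in the proofs. It shows that, with $S$ defined by (6), the step count with $\sigma=\rho_+$ can fail under the original hypotheses.

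Fix $\theta,\gamma_{\rm inc},\gamma_{\rm dec},\gamma_{\rm sc}$. For $t\ge3$, put $\tilde s=\lceil500(\gamma_{\rm inc}+3)t^2\rceil$, $s'=1+3\tilde s$ and $c=1/\sqrt{s'}$. For $n\ge2s'+2$, let $u_2,\dots,u_n\in\mathbb R^{n-1}$ be unit vectors orthogonal to $e_1$ with pairwise inner products $-1/(n-2)$, that is, the vertices of a regular simplex. Let $A$ have columns $e_1$ and $ce_1+tu_j$ for $j\ge2$, and let $\bar x=e_1$ and $z=0$.

Suppose $x=(x_1,x')$ has at most $s'$ nonzeros. With sums over $j\ge2$,

$$\|Ax\|^2=\Big(x_1+c\sum x_j\Big)^2+t^2\Big\|\sum x_ju_j\Big\|^2,$$

where $|c\sum x_j|\le\|x'\|$ and $\frac12\|x'\|^2\le\|\sum x_ju_j\|^2\le2\|x'\|^2$. Hence $\frac12\le\rho_-\le1$ and $t^2\le\rho_+\le3t^2$. Choose

$$L_0=L_{\min}=t^2,\quad \hat\mu_0=t^2/4,\quad \delta'=\tfrac15,\quad \delta=\tfrac1{20},\quad \eta=\tfrac78,\quad \lambda_{\rm tgt}=\tfrac12 .$$

Then (9) and the hypotheses of Lin and Xiao hold with $\gamma=2$. Their bound for the first call is $O(t\log^2t)$, uniformly in $n$.

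That call has $\lambda=7/8$ and tolerance $7/160$. If $y=\zeta e_1$ with $0\le\zeta<\frac18$, the trial with $L=t^2$ passes and gives

$$x^+=\big(\zeta+(\tfrac18-\zeta)/t^2\big)e_1,\qquad S=\sqrt{1+(n-1)c^2}.$$

Until $\mu$ is reduced, we have $\alpha=\frac12$ and $\tau_k=2^{-k}$. So for large enough $n$, test B fails throughout the first $t^2$ steps.

The momentum coefficient is then $0$ or $\frac13$. Each move is therefore at most $1/(8t^2)$ plus a third of the previous move, and hence at most $3/(16t^2)$. The first $\lfloor t^2/3\rfloor$ iterates thus lie in $[0,\frac1{16}]e_1$, where the residue is at least $\frac1{16}>\frac7{160}$. The call takes at least $\lfloor t^2/3\rfloor$ steps, which exceeds the printed bound for large $t$.

## 6. Appendix

### 6.1. Proof of Lemma 1

Take $w=x$ and $\nu=0$ in (5). Since $\|y-x\|\le\alpha\|v-x\|$ and $L\alpha^2=\mu$,

$$\phi(x^+)-\phi^\star+\tfrac L2\|x^+-x\|^2\ \le\ \phi(x)-\phi^\star+\tfrac L2\|y-x\|^2\ \le\ H(x,v).$$

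The left side is at least $H(x^+,v^+)$, because $\|v^+-x^+\|\le\|x^+-x\|/\alpha$. The display also bounds both $\sqrt L\|x^+-x\|$ and $\sqrt L\|y-x\|$ by $\sqrt{2H(x,v)}$, and the triangle inequality gives the second claim. □

### 6.2. Proof of Lemma 2

Translate so that $x^\star=0$, and take $w=(1-\alpha)x$. By (3), $w-x^+=-\alpha v^+$ and $w-y=-\alpha(\alpha x+v)/(1+\alpha)$. Convexity of $\|\cdot\|^2$ and strong convexity of $\phi$ give, respectively,

$$\tfrac{L-\mu}2\|w-y\|^2=\tfrac\mu2(1-\alpha^2)\Big\|\frac{\alpha x+v}{1+\alpha}\Big\|^2\le\tfrac\mu2(1-\alpha)\big(\alpha\|x\|^2+\|v\|^2\big),$$

$$\phi(w)\le(1-\alpha)\phi(x)+\alpha\phi^\star-\tfrac\mu2\alpha(1-\alpha)\|x\|^2 .$$

Insert both into (5) with $\nu=\mu$. The terms in $\|x\|^2$ cancel, and the left side of (5) is $\phi(x^+)+\frac\mu2\|v^+\|^2$. Subtracting $\phi^\star$ gives the claim. □

### 6.3. Proof of Theorem 1

*Reductions of $\mu$.* Consider a run with $\mu\le\rho_-$. Apply (5) to its reference step with $w=x^\star$ and $\nu=\mu$. Substituting $x^{(0)}=y-g^{(-1)}/M_{-1}$ and expanding the square gives

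$$\phi(x^{(0)})-\phi^\star\le\langle g^{(-1)},y-x^\star\rangle-\tfrac\mu2\|y-x^\star\|^2\le\frac{\|g^{(-1)}\|^2}{2\mu}.$$

By (R1), every state satisfies $\frac\mu2\|x-x^\star\|^2\le\phi(x)-\phi^\star$. So the run starts with $E\le\|g^{(-1)}\|^2/\mu$, and Lemma 2 gives $E(x^{(k)},v^{(k)})\le\tau_k\|g^{(-1)}\|^2/\mu$.

It follows that $x^{(k)}$, $v^{(k)}$ and $x^{(k+1)}$ lie within distance $\sqrt{2\tau_k}\|g^{(-1)}\|/\mu$ of $x^\star$. So does $y^{(k)}$, which is a convex combination of the first two. Therefore

$$\|g^{(k)}\|=M_k\|y^{(k)}-x^{(k+1)}\|\le2\sqrt{2\tau_k}\,\frac{M_k}\mu\,\|g^{(-1)}\|.$$

In such a run, the inequality of test B implies that of test A. Thus $\mu$ is reduced only when $\mu>\rho_-$. It stays above $\rho_-/\gamma_{\rm sc}$ and is reduced at most $N_B$ times.

*Number of runs.* By (4), $g+\nabla f(x^+)-\nabla f(y)\in\partial\phi(x^+)$, so (R2) gives $\omega(x^+)\le P\|g\|$. At the $j$-th success of test A we have $\|g\|\le\theta^j\|g^{\rm ini}\|$, so the call stops at the $N_A$-th success at the latest. Hence at most $(N_A-1)+N_B$ runs precede the last one.

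*Length of a run.* Put $a=Q^{-1/2}\in(0,1)$ and let $\Lambda$ be the logarithm in (7), so that $T=\Lambda/a$. We have $M_k/\mu\le Q$, and so $\tau_k\le(1-a)^k$. If the run continues after step $k$, then test B failed there, which implies $(1-a)^ke^\Lambda>1$. The run therefore has at most $2+\Lambda/\ln\frac1{1-a}$ steps.

It remains to absorb the additive $2$. By the binomial series,

$$\frac{a}{\ln\frac1{1-a}}=\int_0^1(1-a)^u\,du\le\int_0^1\Big(1-ua-\frac{u(1-u)}2a^2\Big)du=1-\frac a2-\frac{a^2}{12}.$$

So the length is at most $T+2-\Lambda(6+a)/12$. Since $Q\sigma\ge\gamma_{\rm inc}\rho_+\ge L_{\min}$,

$$\Lambda\ge\ln\big(8(Q+1)^2\big)\ge\ln(32Q)\ge\ln32+2(1-a).$$

The function $(\ln32+2(1-a))(6+a)$ is concave and exceeds $24$ at $a=0$ and $a=1$. Hence the length is at most $T$. □

### 6.4. Proofs of Lemmas 3, 4 and 5

*Proof of Lemma 3.* Let $h=x-\bar x$, which is supported in $\bar S\cup\operatorname{supp}(x)$. For some $\xi\in\partial\|x\|_1$ we have $A^TAh+\lambda\xi=p+A^Tz$. Take the inner product with $h$. The right side is at most $\frac\lambda2\|h\|_1$. Also $\langle\xi,h\rangle\ge\|h\|_1-2\|h_{\bar S}\|_1$, because $h=x$ outside $\bar S$. Thus

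$$\|Ah\|^2+\tfrac\lambda2\|h\|_1\le2\lambda\|h_{\bar S}\|_1 .$$

Since $\|h\|_0\le\bar s+\tilde s$, we have $\lambda\|h_{\bar S}\|_1\le\lambda\sqrt{\bar s}\,\|h\|\le r\|Ah\|$. Consequently

$$\|Ah\|^2\le\tfrac32\lambda\|h_{\bar S}\|_1\le\tfrac32r\|Ah\|,\qquad \tfrac\lambda2\|h\|_1\le2r\|Ah\|-\|Ah\|^2\le r^2 .$$

These give the two claims. □

*Proof of Lemma 4.* Suppose $J$ is a set of $\tilde s$ such indices. We have $\nabla f(y)=A^TA(y-\bar x)-A^Tz$ and $\|A^Tz\|_\infty\le\lambda/8$, and the submatrix $A_J$ has norm at most $\sqrt{\tilde\rho}$. Taking Euclidean norms over $J$ gives

$$\tfrac78\lambda\sqrt{\tilde s}\ \le\ \|g\|+\sqrt{\tilde\rho}\,\|A(y-\bar x)\|\ \le\ r\sqrt{18(\bar L+3\tilde\rho)}\ \le\ \sqrt{\tfrac34}\,\lambda\sqrt{\tilde s}.$$

The second inequality is Cauchy–Schwarz with $(\frac83)^2+\frac13(\frac{11}2)^2<18$, and the third is (8). This is impossible, since $\frac{49}{64}>\frac34$. □

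*Proof of Lemma 5.* The set of sparse vectors is closed and $\phi_\lambda$ is coercive, so $\phi_\lambda$ has a minimizer $x^\star$ over this set. If coordinate $j$ can be varied freely without leaving the set, then

$$0\in\nabla_jf(x^\star)+\lambda\,\partial|x_j^\star|.$$

This applies to every $j\in\bar S\cup\operatorname{supp}(x^\star)$. So Lemma 3 applies to $x^\star$, and Lemma 4 with $g=0$ and $y=x^\star$ gives $\|x^\star\|_0<\tilde s$. But then every single coordinate can be varied freely. Hence $0\in\partial\phi_\lambda(x^\star)$, and $x^\star$ is a global minimizer.

Now let $x'$ be such a minimizer for $\lambda'$. Convexity gives

$$\phi_{\lambda'}(x)-\phi^\star_{\lambda'}\le\omega_{\lambda'}(x)\,\|x-x'\|_1 .$$

Lemma 3, applied to $x$ at $\lambda$ and to $x'$ at $\lambda'$, bounds the last norm by $2(\lambda+\lambda')\bar s/\rho$. □

### 6.5. Proof of Theorem 2

By Lemma 5, the initial state has $H\le\frac45r^2$. Steps do not increase $H$, by Lemma 1. Each run starts from a state $(x,x)$ with $x$ the output of an earlier step, so its energy is at most the energy after that step. Hence every state of the call satisfies

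$$H\le\tfrac45r^2,\qquad\text{and so}\qquad\sqrt{2H}\le\tfrac43r .$$

This proves the bound on the objective. Because $f$ is quadratic, a trial passes exactly when $\|A(x^+-y)\|^2\le L\|x^+-y\|^2$.

**Claim.** *Consider a trial with $L\le\bar L$ from a state $(x,v)$ of the call. Let the index set $I$ contain the supports of $x$ and $v$, and let $w$ be $T_L(y)$ with its entries outside $I$ set to zero. If $\|A(w-y)\|^2\le L\|w-y\|^2$, then $\|w\|_0<\tilde s$.*

The function $\psi_L(y;\cdot)$ is separable. So $w$ is the output of the same trial for the problem restricted to vectors supported in $I$, and by hypothesis this trial passes. Restriction can only raise the optimal value, so Lemma 1 gives

$$\phi_\lambda(w)-\phi_\lambda^\star\le H(x,v),\qquad \sqrt L\,\|w-y\|\le\tfrac83r .$$

Let $x^\star$ be as in Lemma 5. The function $\phi_\lambda-\frac12\|A(\cdot-x^\star)\|^2$ is convex and has subgradient $0$ at $x^\star$. Thus $\frac12\|A(w-x^\star)\|^2\le\phi_\lambda(w)-\phi_\lambda^\star$, and

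$$\|A(y-\bar x)\|\le\|A(y-w)\|+\|A(w-x^\star)\|+\|A(x^\star-\bar x)\|\le\tfrac83r+\tfrac43r+\tfrac32r=\tfrac{11}2r .$$

The vector $g=L(y-w)$ has norm at most $\frac83r\sqrt{\bar L}$ and satisfies (2) on the support of $w$. Lemma 4 now proves the claim.

We next show by induction that every step has $M\le\bar L$ and $\|x^+\|_0<\tilde s$. If this holds for the earlier steps, the current line search starts at a value at most $\bar L$. Moreover, $x$ and $v$ lie in the span of two sparse vectors, so their supports together have at most $\bar s+2\tilde s$ elements.

Consider a trial with $\rho_+\le L\le\bar L$. Let $I$ be the union of these two supports and any $\min\{\tilde s,\|T_L(y)\|_0\}$ indices from the support of $T_L(y)$. Then $|I|\le s'$, so the hypothesis of the claim holds and $\|w\|_0<\tilde s$. By the choice of $I$, this forces $w=T_L(y)$, so the trial passes.

The line search cannot jump over the interval $[\rho_+,\gamma_{\rm inc}\rho_+]$, and therefore $M\le\bar L$. Applying the claim to the accepted trial with $I=\{1,\dots,n\}$ gives $\|x^+\|_0<\tilde s$. This completes the induction.

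For each state, the supports of $x,v,x^\star$ together have at most $s'$ elements, which gives (R1). Likewise $d=x^+-y$ has at most $s'$ nonzeros, so $\|Ad\|\le\sqrt{\rho_+}\|d\|$. Every column of $A$ has norm at most $\sqrt{\rho_+}$. Hence

$$\|A^TAd\|_\infty\le\rho_+\|d\|,\qquad \|A^TAd\|\le\|A\|_2\sqrt{\rho_+}\,\|d\|,$$

which give (R2) and the bound on (6). □

### 6.6. Proof of Theorem 3

*Part 1.* Suppose $\hat x^{(K)}$ is sparse and $\omega_{\lambda_K}(\hat x^{(K)})\le\delta\lambda_K$, as is true for $K=0$. Keeping the same subgradient of $\|\cdot\|_1$ shows that

$$\omega_\lambda(\hat x^{(K)})\le(1+\delta)\lambda_K-\lambda\qquad\text{for }0<\lambda\le\lambda_K. \tag{11}$$

The next call has $\eta\lambda_K\le\lambda\le\lambda_K$, even when it is the final call. Then $(1+\delta)\lambda_K\le(1+\delta')\lambda$, so its initial residue is at most $\delta'\lambda$.

Theorems 2 and 1 therefore apply. The call returns a sparse point that meets its tolerance, together with $M\in[L_{\min},\bar L]$ and $\mu\in(\rho_-/\gamma_{\rm sc},\hat\mu_0]$. By induction, this holds for every call.

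To count steps, take $w=y=x^{\rm ini}$ in (5). This gives $\|g^{\rm ini}\|^2\le2\bar L(\phi_\lambda(x^{\rm ini})-\phi_\lambda^\star)\le2\bar Lr^2$, so $P\|g^{\rm ini}\|\le C\lambda/2$. Consequently

$$N_A+N_B\le\log_{1/\theta}\max\{2,C\lambda/\hat\epsilon\}+D-\log_{1/\theta}2 .$$

Since $T\ge2\ln(1/\theta)$, we have $T\log_{1/\theta}2>1$, which pays for the initial step. The whole call thus takes at most

$$\big(\log_{1/\theta}\max\{2,C\lambda/\hat\epsilon\}+D\big)\,T \tag{12}$$

steps. In the first $N$ calls, $C\lambda/\hat\epsilon=C/\delta\ge2$.

*Part 2.* The condition on $\eta$ gives $\delta<\frac15$ and $(1+\delta)\lambda_K\le\frac65\lambda_{K+1}$. By Lemma 3 at $\lambda_K$,

$$\|\hat x^{(K)}-\bar x\|\le\frac{\|A(\hat x^{(K)}-\bar x)\|}{\sqrt\rho}\le\frac{3\lambda_K\sqrt{\bar s}}{2\rho}\le\frac{2\lambda_{K+1}\sqrt{\bar s}}{\rho}.$$

By (10) and (11),

$$\phi_{\lambda_{\rm tgt}}(\hat x^{(K)})-\phi^\star_{\lambda_{\rm tgt}}\le\frac{2\bar s}\rho(\lambda_K+\lambda_{\rm tgt})\big((1+\delta)\lambda_K-\lambda_{\rm tgt}\big)\le\frac{2\bar s}{\rho}(1+\delta)^2\lambda_K^2\le\frac{3\lambda_{K+1}^2\bar s}\rho .$$

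*Part 3.* Summing (12) over the $N+1$ calls gives the total count. If $\epsilon\le\lambda_{\rm tgt}/5$, the bound on the output is (10) with $\lambda=\lambda'=\lambda_{\rm tgt}$. If $\epsilon>\lambda_{\rm tgt}/5$, Theorem 2 bounds the objective gap by $\frac45\lambda_{\rm tgt}^2\bar s/\rho\le4\lambda_{\rm tgt}\bar s\,\epsilon/\rho$. □
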